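\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\FF}{\mathcal F}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\ee}{\mathrm e}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title{On the complexity of convex inequalities\\ with a Lipschitz continuous subgradient projector}
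\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Let $f$ be a continuous convex function on a Hilbert space such that $f(x)\le0$ has a solution, and let $G$ be its subgradient projector. We show that a Lipschitz constant $L$ of $\Id-G$ acts as a condition number. No global smoothness constant, error bound or bound on the distance to a solution is needed.

We also determine the complexity of this class up to absolute constants. In infinite dimension, for $L\ge30$ and $0<\varepsilon\le1/2$, the optimal worst-case number of evaluations of $f$ and its gradient needed to reduce $f$ by the factor $\varepsilon$ is of order
\[
L^{2/3}\ln(1/\varepsilon)+\big(L\ln(1/\varepsilon)\big)^{6/7}.
\]
The upper bound holds in every dimension, and the lower bound holds for randomized methods as well. Thus subgradient projections can be accelerated on this class, but not to Nesterov's order $\sqrt L$.
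\end{abstract}

\noindent\textbf{Keywords:} acceleration, convex function, decreasing property, Lipschitz continuity, oracle complexity, subgradient projector.

\section{Introduction}

Our setting is the following:
\begin{equation}
\boxed{\ \text{$X$ is a real Hilbert space, $f\colon X\to\RR$ is continuous and convex,}\ }
\end{equation}
and
\begin{equation}
\boxed{\ \text{the set $C$ of solutions of $f(x)\le0$ is nonempty.}\ }
\end{equation}
Given a selection $s$ of $\partial f$, Polyak's \emph{subgradient projector} \cite{Polyak} is $G=\Id-D$, where
\begin{equation}
\boxed{\ Dx=\frac{f(x)}{\|s(x)\|^2}\,s(x)\ \text{ if $x\notin C$,}\qquad Dx=0\ \text{ if $x\in C$.}\ }
\end{equation}
For $L\ge1$, we study the class
\begin{equation}
\boxed{\ \FF_L=\menge{f\text{ as above}}{\text{$D$ is Lipschitz continuous with constant $L$}}.\ }
\end{equation}
The Lipschitz constants of $D$ and $G$ differ by at most $1$.

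Bauschke, Wang, Wang and Xu \cite{BWWX} examined the regularity of $G$. They proved that $G$ is continuous exactly when $f$ is Fr\'echet differentiable outside $C$, gave tests for nonexpansiveness, and asked when $G$ decreases $f$. They also related $G$ to the accelerated operators of \cite{BDHP} and \cite{YY}. This raises two questions. What does regularity of $G$ say about the cost of solving $f(x)\le0$? How much acceleration does it permit?

To make the questions precise, fix $x_0\notin C$. An \emph{oracle call} at $x$ returns $f(x)$ and $s(x)$. A \emph{method} generates $x_1,x_2,\ldots$, where $x_{n+1}$ is an arbitrary function of $x_0$ and of the answers at $x_0,\ldots,x_n$. A \emph{randomized} method also uses a random seed, and its rules are measurable. We write $N(L,\varepsilon)$ for the least $N$ such that some deterministic method guarantees
\begin{equation}\label{e:goal}
\min_{n\le N}f(x_n)\le\varepsilon f(x_0)
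\end{equation}
for all $f\in\FF_L$ and all $x_0\notin C$.

\emph{Our main result (Theorem~\ref{t:main}) states that if $X$ is infinite-dimensional, $L\ge30$ and $0<\varepsilon\le1/2$, then, up to absolute constants,}
\begin{equation}\label{e:main}
N(L,\varepsilon)\asymp L^{2/3}\ln(1/\varepsilon)+\big(L\ln(1/\varepsilon)\big)^{6/7}.
\end{equation}
\emph{For the same $X$ and $L$, the best asymptotic linear rate that a deterministic method can guarantee on $\FF_L$ is $\exp(-\Theta(n/L^{2/3}))$.}

Linear convergence is usually derived from two separate hypotheses: $\nabla f$ is $\beta$-Lipschitz and $f\ge\alpha d_C^2$. Polyak's algorithm then needs $O((\beta/\alpha)\ln(1/\varepsilon))$ steps to reduce the distance to $C$ by the factor $\varepsilon$, and this is tight; see \cite{Polyak,HK,HGJUZ}. Restarting Nesterov's method replaces $\beta/\alpha$ by its square root \cite{NNG}. Such functions lie in $\FF_L$ with $L=1+\beta/\alpha$. But $\FF_L$ also contains functions that grow exponentially, and functions that are flatter than every power of $d_C$.

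We shall see that Lipschitz continuity of $G$ amounts to a bound of the form $f\,\|\nabla^2f\|\le K\|\nabla f\|^2$. Bounds on the Hessian in terms of the gradient are known as generalized smoothness \cite{ZHSJ,LQTRJ}. Acceleration was proved in \cite{LQTRJ} for bounds that are subquadratic in the gradient, and in \cite{Tyurin} for more general bounds. Those estimates involve the smoothness constant at a minimizer and the distance to it. Our bound is exactly quadratic and has no length scale. We know of no earlier accelerated method, or matching lower bound, for $\FF_L$.

Several ingredients are borrowed. Our algorithm aggregates linearizations in null steps, as in the methods of Wolfe \cite{Wolfe}, Lemar\'echal \cite{Lem} and Kiwiel \cite{Kiwiel}. Our lower bounds use the resisting oracle of \cite{NY} and a variant of the local smoothing in \cite{GN}. The exponent $2/3$ is known in another model, in which the oracle minimizes over balls \cite{Ball}.

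Section~\ref{s:prelim} collects auxiliary results. Section~\ref{s:curv} describes $\FF_L$ in terms of curvature, and Section~\ref{s:ex} gives examples. Section~\ref{s:dec} shows that a relaxation of $G$ decreases $f$ geometrically. The upper bound in \eqref{e:main} is proved in Sections~\ref{s:acc} and~\ref{s:probe}, and the lower bounds in Section~\ref{s:lower}. They are combined in Section~\ref{s:main}.

We use the notation of \cite{BC}. The closed ball with centre $x$ and radius $r$ is $\ball(x;r)$. All constants hidden in $O(\cdot)$ are absolute.

\section{Preliminary results}\label{s:prelim}

\begin{fact}\label{f:basic}
{\rm(See \cite[Facts~2.1 and~5.4, and Corollary~5.7]{BWWX}.)}
\begin{enumerate}
\item $Dx=0$ if and only if $x\in C$, and $\|Dx\|\le d_C(x)$ for every $x\in X$.
\item $G$ is continuous if and only if $f$ is Fr\'echet differentiable on $X\smallsetminus C$. In that case $\nabla f$ is continuous there, and
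\[
(\forall x\notin C)\qquad \|Dx\|=\frac{f(x)}{\|\nabla f(x)\|},\qquad \nabla(\ln f)(x)=\frac{Dx}{\|Dx\|^2}.
\]
\end{enumerate}
\end{fact}

In particular, membership in $\FF_L$ does not depend on $s$.

For a mapping $T$, set $\lip T(x)=\limsup_{z\to x}\|Tz-Tx\|/\|z-x\|$. If $\lip T\le L$ on $X$, then $T$ is $L$-Lipschitz, by the mean value inequality for Dini derivatives along segments. We shall also use the identity
\begin{equation}\label{e:inv}
\Big\|\frac{p}{\|p\|^2}-\frac{q}{\|q\|^2}\Big\|=\frac{\|p-q\|}{\|p\|\|q\|}\qquad(p\ne0,\ q\ne0).
\end{equation}

The next result is the classical perceptron argument \cite{Novikoff}.

\begin{fact}\label{f:perc}
Let $\alpha>0$, $\eta>0$ and $n\in\NN$. Suppose that $f\le\alpha$ on $\ball(u;\eta)$ and that $\|z_0-u\|^2\le n\eta^2$. As long as $f(z_k)>\alpha$, set
\begin{equation}\label{e:perc}
z_{k+1}=z_k-\eta\,s(z_k)/\|s(z_k)\|.
\end{equation}
Then $f(z_k)\le\alpha$ for some $k\le n$.
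\end{fact}
\begin{proof}
Suppose that $f(z_k)>\alpha$, and set $\nu=s(z_k)/\|s(z_k)\|$. Since $f(u+\eta\nu)\le\alpha$, the subgradient inequality gives $\scal{\nu}{z_k-u}\ge\eta$. Hence $\|z_{k+1}-u\|^2\le\|z_k-u\|^2-\eta^2$. This cannot happen $n+1$ times.
\end{proof}

\section{Lipschitz continuity of $G$ vs curvature of $f$}\label{s:curv}

Let $K\ge0$. We say that $f$ has \emph{relative curvature at most $K$} if, at every $x\notin C$, it is Fr\'echet differentiable and
\begin{equation}\label{e:curv}
\limsup_{z\to x}\frac{f(z)-f(x)-\scal{\nabla f(x)}{z-x}}{\tfrac12\|z-x\|^2}\le K\,\frac{\|\nabla f(x)\|^2}{f(x)}.
\end{equation}
If $f$ is twice Fr\'echet differentiable outside $C$, this means that $f\,\|\nabla^2f\|\le K\|\nabla f\|^2$ there. The following result is in the spirit of the one-dimensional test in \cite[Proposition~8.2]{BWWX}.

\begin{proposition}\label{p:curv}
\leavevmode
\begin{enumerate}
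\item\label{p:curv1} If $f$ has relative curvature at most $K$, then $f\in\FF_{K+1}$.
\item\label{p:curv2} If $f\in\FF_L$, then $f$ has relative curvature at most $L+1$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:curv1}: If $x\in C$, then $\lip D(x)\le1$ by Fact~\ref{f:basic}. Now let $x\notin C$, and let $\beta>K\|\nabla f(x)\|^2/f(x)$. By continuity, this inequality persists on an open ball $U\subseteq X\smallsetminus C$ around $x$.

By \eqref{e:curv}, the function $g=f-\frac\beta2\|\cdot\|^2$ lies strictly below its tangent in a punctured neighbourhood of each point of $U$. So, on a segment in $U$, the difference of $g$ and an affine function has no interior minimizer. Therefore $g$ is concave on $U$, which gives
\begin{equation}\label{e:upper}
(\forall y\in U)(\forall z\in U)\qquad f(z)\le f(y)+\scal{\nabla f(y)}{z-y}+\tfrac\beta2\|z-y\|^2.
\end{equation}
For $z$ near $x$, the point $z'=z-\beta^{-1}(\nabla f(z)-\nabla f(x))$ lies in $U$. Bound $f(z')$ from below by the tangent at $x$, and from above by \eqref{e:upper} based at $z$. This yields the first inequality in
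\[
\tfrac1{2\beta}\|\nabla f(z)-\nabla f(x)\|^2\le f(z)-f(x)-\scal{\nabla f(x)}{z-x}\le\tfrac\beta2\|z-x\|^2.
\]
Hence $\lip\nabla f(x)\le K\|\nabla f(x)\|^2/f(x)$. Since $D=f\,\nabla f/\|\nabla f\|^2$, the product rule and \eqref{e:inv} give $\lip D(x)\le1+K$.

\ref{p:curv2}: Outside $C$ we have $\nabla f=f\,D/\|D\|^2$. The product rule and \eqref{e:inv} give $\lip\nabla f(x)\le(1+L)\|\nabla f(x)\|^2/f(x)$. Integrating along $[x,z]$ yields \eqref{e:curv}.
\end{proof}

\section{Examples}\label{s:ex}

\begin{example}
If $f=d_C^p$ with $p\ge1$, then $D=p^{-1}(\Id-P_C)$ by \cite[Example~4.5]{BWWX}. Hence $f\in\FF_1$.
\end{example}

\begin{example}\label{ex:qg}
If $\nabla f$ is $\beta$-Lipschitz and $f\ge\alpha d_C^2$ outside $C$, where $\alpha>0$, then $f\in\FF_{1+\beta/\alpha}$.
\end{example}
\begin{proof}
Outside $C$, convexity gives $\|\nabla f\|\ge f/d_C$, so $\|\nabla f\|^2\ge\alpha f$. Thus \eqref{e:curv} holds with $K=\beta/\alpha$.
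\end{proof}

\begin{example}\label{ex:comp}
Let $\phi\colon\RR_+\to\RR_+$ be continuous and convex, with $\phi(0)=0$. Suppose that on $\left]0,+\infty\right[$ it is positive and twice differentiable, with $\phi\phi''\le(\phi')^2$. If $f$ has relative curvature at most $K$, then $\phi\circ f^+\in\FF_{K+2}$.
\end{example}
\begin{proof}
Let $x\notin C$ and $t=f(x)$. By Taylor's formula, the left side of \eqref{e:curv} for $\phi\circ f^+$ is at most $(K\phi'(t)/t+\phi''(t))\|\nabla f(x)\|^2$. Since $\phi(t)\le t\phi'(t)$, this is at most $(K+1)\|\phi'(t)\nabla f(x)\|^2/\phi(t)$. Apply Proposition~\ref{p:curv}.
\end{proof}

Admissible choices are $\phi(t)=t^p$ with $p\ge1$, $\phi(t)=\ee^t-1$, and $\phi(t)=t\ee^{-1/t}$. So a member of $\FF_L$ need have neither a Lipschitz gradient nor a H\"olderian error bound.

\section{The decreasing property}\label{s:dec}

In Sections~\ref{s:dec}--\ref{s:probe}, we assume that
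\begin{equation}
\boxed{\ f\in\FF_L,\quad\text{and we set}\quad S=\Id-L^{-1}D=(1-L^{-1})\Id+L^{-1}G.\ }
\end{equation}
Descent estimates like the following one are familiar under nonuniform smoothness; see, e.g., \cite{Mei}.

\begin{proposition}\label{p:dec}
Let $x\notin C$.
\begin{enumerate}
\item\label{p:dec1} $f(Sx)\le2^{-1/L}f(x)\le\big(1-\frac1{2L}\big)f(x)$.
\item\label{p:dec2} If $\|z-x\|\le\|Dx\|/(2L)$, then $f(z)\le2^{1/L}f(x)\le\big(1+\frac1L\big)f(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each item, the second inequality follows from the convexity of the exponential. Set $d=Dx$.

\ref{p:dec1}: For $0\le t<1$, set $z_t=x-td/L$ and $d_t=Dz_t$. Then $\|d_t-d\|\le t\|d\|$. Hence $z_t\notin C$, $\|d_t\|\le(1+t)\|d\|$, and
\[
2\scal{d_t}{d}\ge\|d_t\|^2+(1-t^2)\|d\|^2\ge\frac{2\|d_t\|^2}{1+t}.
\]
By Fact~\ref{f:basic}, the derivative of $t\mapsto L\ln f(z_t)$ is $-\scal{d_t}{d}/\|d_t\|^2\le-1/(1+t)$. Integrate and let $t\uparrow1$.

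\ref{p:dec2}: At distance $r\le\|d\|/(2L)$ from $x$, we have $\|\nabla\ln f\|=1/\|D\|\le1/(\|d\|-Lr)$. Integrate along $[x,z]$.
\end{proof}

\begin{corollary}\label{c:dec}
If $x_0\notin C$, then $f(S^kx_0)\le2^{-k/L}f(x_0)$ for every $k\in\NN$. In particular, if $\Id-G$ is nonexpansive, then $f(Gx_0)\le f(x_0)/2$.
\end{corollary}

Thus $N(L,\varepsilon)\le\lceil L\log_2(1/\varepsilon)\rceil$. We now improve on this bound.

\section{An accelerated subgradient projection algorithm}\label{s:acc}

We fix parameters
\begin{equation}\label{e:m}
\boxed{\ m\in\NN\ \text{ with }\ m\ge4\ \text{ and }\ 10^4m^3\le L,\qquad B=3072m^2.\ }
\end{equation}
Then $2B(m+2)\le3Bm\le L$.

The algorithm keeps a point $x$ and an affine minorant $\ell$ of $f$. It tries to gain in one step along the slope of $\ell$ about as much as $m$ applications of $S$ would guarantee. A failed trial is used to flatten $\ell$. Applications of $S$ keep $x$ at the centre of a sufficiently large ball on which $f$ exceeds $f(x)$ only slightly. The gap between $f$ and $\ell$ limits their number.

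\begin{algorithm}[one epoch]\label{a:epoch}
Given $x\notin C$, fix $\varphi=f(x)$ and $\omega=\varphi/L$, and let $\ell$ be the tangent of $f$ at $x$. Below, $q$ denotes the gradient of the current $\ell$. Perform Steps~1 and~2, in this order, $B$ times, and return $x$.

\smallskip\noindent\textbf{Step 1 (trial).} Set $y=x-m\omega q/\|q\|^2$. If $f(y)\le f(x)-(m-2)\omega$, replace $x$ by $y$ (a \emph{long step}). Otherwise keep $x$, set
\[
v=\nabla f(y)-q,\qquad\eta=\frac{\|q\|}{16m\|v\|},
\]
and replace $\ell$ by $(1-\eta)\ell+\eta\big(f(y)+\scal{\nabla f(y)}{\cdot-y}\big)$ (a \emph{null step}).

\smallskip\noindent\textbf{Step 2.} While $\|\nabla f(x)\|>4\|q\|$, replace $x$ by $Sx$ (a \emph{short step}).
\end{algorithm}

\begin{lemma}\label{l:epoch}
An epoch started at $x^0\notin C$ is well defined, makes at most $17B$ further oracle calls, and returns a point $x^1\notin C$. No step increases $f(x)$, and no step increases $\|x-u\|$ if $f(u)\le f(x^0)/4$. Moreover, at least one of the following holds:
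\begin{enumerate}
\item\label{l:epoch1} $f(x^1)\le\exp\big(-Bm/(4L)\big)f(x^0)$ and $\|\nabla f(x^1)\|\le4\|\nabla f(x^0)\|$.
\item\label{l:epoch2} $\|\nabla f(x^1)\|\le\frac14\|\nabla f(x^0)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $E=f-\ell$. We show by induction on the steps that, when $i$ trials have been made,
\begin{equation}\label{e:inv2}
E\ge0\text{ on }X,\qquad q\ne0,\qquad f(x)\le\varphi,\qquad\ell(x)-E(x)\ge\varphi-i(m+2)\omega.
\end{equation}
This holds at the start, where $E(x)=0$. Since $B(m+2)\omega\le\varphi/2$, it implies
\begin{equation}\label{e:half}
f(x)\ge\ell(x)\ge\varphi/2,\qquad\text{and}\qquad f(y)\ge\ell(y)=\ell(x)-m\omega\ge\varphi/2\ \text{ if $i<B$.}
\end{equation}
So all gradients are evaluated outside $C$.

\emph{Short step.} By Proposition~\ref{p:dec}\ref{p:dec1}, the value of $f$ drops by at least $f(x)/(2L)$. The value of $\ell$ drops by at most $\|q\|\|Dx\|/L\le f(x)/(4L)$. Hence $E(x)$ drops by at least $f(x)/(4L)\ge\omega/8$, and $\ell(x)-E(x)$ does not decrease.

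\emph{Long step.} The value of $\ell$ drops by $m\omega$, and that of $f$ by at least $(m-2)\omega$. Hence $E(x)$ grows by at most $2\omega$.

\emph{Null step.} Here $E(y)>E(x)+2\omega$. Since $E$ is convex, $v=\nabla E(y)$ is nonzero. Before every trial we have $\|\nabla f(x)\|\le4\|q\|$. Therefore, by \eqref{e:half},
\[
r:=\frac{\omega}{16\|q\|}\le\frac{\|Dx\|}{2L}.
\]
Set $z=x+rv/\|v\|$. Proposition~\ref{p:dec}\ref{p:dec2} gives $f(z)\le f(x)+\omega$, so $E(z)\le E(x)+\frac{17}{16}\omega$. On the other hand, $E(z)\ge E(y)+\scal{v}{z-y}$. Consequently $\scal{v}{y-x}\ge r\|v\|+\frac{15}{16}\omega$, which is the same as
\begin{equation}\label{e:margin}
-\scal{v}{q}\ge\frac{\|q\|}{16m}\big(\|v\|+15\|q\|\big).
\end{equation}
By Cauchy--Schwarz, $\|v\|\ge15\|q\|/(16m)$. Thus $0<\eta\le1/15$, and the new $\ell$ is again a minorant of $f$. Its gradient $q+\eta v$ is nonzero because $\eta\|v\|<\|q\|$. By \eqref{e:margin},
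\begin{equation}\label{e:flat}
\|q+\eta v\|^2\le\Big(1-\frac1{256m^2}\Big)\|q\|^2.
\end{equation}
The value $\ell(x)$ changes by
\[
\eta\big(E(y)+\scal{v}{x-y}\big)\ge-\eta\|v\|\|x-y\|=-\omega/16.
\]
So $\ell(x)$ drops, and $E(x)$ grows, by at most $\omega/16$. This completes the proof of \eqref{e:inv2}.

The nonnegative number $E(x)$ starts at $0$. It grows by at most $2\omega$ in each trial and drops by at least $\omega/8$ in each short step. Hence there are at most $16B$ short steps, and at most $17B$ oracle calls.

Let $f(u)\le\varphi/4$. A long step projects $x$ onto the halfspace $\{\ell\le\ell(y)\}$. A short step projects $x$ onto the halfspace on which the tangent of $f$ at $x$ is at most $(1-1/L)f(x)$. By \eqref{e:half}, both halfspaces contain $u$. So $\|x-u\|$ does not increase.

Finally, $\|q\|$ never increases, and $\|\nabla f(x^1)\|\le4\|q\|$ at the end. If there are at least $B/2$ long steps, then $f$ drops by at least $Bm\omega/4$, and \ref{l:epoch1} holds. Otherwise there are at least $B/2$ null steps, and \eqref{e:flat} shows that the final $q$ satisfies $\|q\|\le\ee^{-3}\|\nabla f(x^0)\|$. Since $4\ee^{-3}<1/4$, we obtain \ref{l:epoch2}.
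\end{proof}

\begin{proposition}\label{p:epochs}
Let $x_0\notin C$, $0<\varepsilon<1$ and $\Gamma\ge1$. Suppose that some $u\in X$ satisfies
\[
f(u)\le\varepsilon f(x_0)/4\qquad\text{and}\qquad\|u-x_0\|\le\Gamma\|Dx_0\|.
\]
Then successive epochs started at $x_0$ reach a point $x$ with $f(x)\le\varepsilon f(x_0)$ within
\[
142\,\frac{L\ln(1/\varepsilon)}{m}+17B(2+\ln\Gamma)
\]
oracle calls.
\end{proposition}
\begin{proof}
Write $H=\ln(1/\varepsilon)$. Suppose that $k$ epochs lead to a point $x$ with $f(x)>\varepsilon f(x_0)$. Let $k_1$ of them satisfy Lemma~\ref{l:epoch}\ref{l:epoch1}, and set $k_2=k-k_1$. Then $k_1\le4LH/(Bm)$ and $\|x-u\|\le\|x_0-u\|$. Hence
\[
\tfrac34\varepsilon f(x_0)\le f(x)-f(u)\le\|\nabla f(x)\|\|x-u\|\le4^{k_1-k_2}\|\nabla f(x_0)\|\,\Gamma\|Dx_0\|=4^{k_1-k_2}\Gamma f(x_0).
\]
It follows that $k_2\le k_1+1+H+\ln\Gamma$. So at most $8LH/(Bm)+2+H+\ln\Gamma$ epochs are needed. Multiply by $17B$ and use $B\le L/(3m)$.
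\end{proof}

\begin{theorem}[accelerated linear rate]\label{t:rate}
For every $L\ge1$ there is a method, depending only on $L$, with the following property. If $f\in\FF_L$, $x_0\notin C$ and $0<\varepsilon\le1/2$, then it achieves \eqref{e:goal} with
\[
N=O\Big(L^{2/3}\ln\frac{d_C(x_0)}{\varepsilon\|x_0-Gx_0\|}\Big).
\]
Along its accepted iterates, that is, omitting rejected trial points, neither $f$ nor the distance to any point of $C$ increases.
\end{theorem}
\begin{proof}
Set $m=\lfloor(10^{-4}L)^{1/3}\rfloor$. If $m<4$, iterate $S$ and use Corollary~\ref{c:dec}. Otherwise run successive epochs, and use Lemma~\ref{l:epoch} and Proposition~\ref{p:epochs} with $u=P_Cx_0$.
\end{proof}

\section{Removing the dependence on the starting point}\label{s:probe}

The ratio $d_C(x_0)/\|x_0-Gx_0\|$ can be arbitrarily large. We show that rapid growth of the steps of $S$ forces the sublevel sets to contain large balls, which Fact~\ref{f:perc} can exploit.

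Let $m$ satisfy \eqref{e:m}, let $x\notin C$, and let $j\in\NN=\{0,1,\ldots\}$. The \emph{$j$th probe at $x$} performs at most $16\cdot4^j$ steps of \eqref{e:perc}, with
\[
z_0=x,\qquad\alpha=2^{-m4^j/L}f(x),\qquad\eta=\frac{\exp(12m2^j)}{2^{j+2}}\cdot\frac{\|Dx\|}{L}.
\]
It \emph{succeeds} if it finds a point at which $f\le\alpha$.

\begin{lemma}\label{l:probe}
Suppose that the probes $0,\ldots,J-1$ at $x$ all fail. Then there exists $u\in X$ such that
\[
f(u)\le2^{-m4^J/L}f(x)\qquad\text{and}\qquad\|u-x\|\le\exp(8m2^J)\|Dx\|.
\]
\end{lemma}
\begin{proof}
Set $y_k=S^kx$, $r_k=\|Dy_k\|/L=\|y_{k+1}-y_k\|$, and $R_k=r_0+\cdots+r_k$. Then $\|y_k-x\|\le R_k$. Lipschitz continuity gives $r_{k+1}\le2r_k$, so $R_{k+1}\le3R_k$. We claim that
\begin{equation}\label{e:growth}
R_{m4^j}\le r_0\exp(8m2^j)\qquad(0\le j\le J).
\end{equation}
In view of Corollary~\ref{c:dec}, the point $u=y_{m4^J}$ then has the required properties.

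For $j=0$, we have $R_m\le3^mr_0$. Suppose that \eqref{e:growth} holds for some $j<J$ but fails for $j+1$. Write $\tau=2^j$, so that
\[
R_{m\tau^2}\le r_0\ee^{8m\tau}\qquad\text{and}\qquad R_{4m\tau^2}>r_0\ee^{16m\tau}.
\]
Call an index $k$ with $m\tau^2<k\le4m\tau^2$ \emph{wide} if $r_k\ge R_{k-1}/\tau$. Every other index in this range satisfies $R_k\le\ee^{1/\tau}R_{k-1}$, so these indices together account for a growth factor of at most $\ee^{3m\tau}$. Hence wide indices exist. Let $k_1$ be the first and $k_2$ the last. With $\bar R=r_0\ee^{12m\tau}$, we obtain
\[
R_{k_1}\le3r_0\ee^{11m\tau}\le\bar R\le r_0\ee^{13m\tau}\le R_{k_2}.
\]

If $k$ is wide, then $r_k\ge R_k/(2\tau)>0$. By Proposition~\ref{p:dec}\ref{p:dec2} and Corollary~\ref{c:dec},
\[
f\le2^{-(k-1)/L}f(x)\le\alpha\qquad\text{on }\ball\big(y_k;R_k/(4\tau)\big).
\]
Write $\bar R=(1-\theta)R_{k_1}+\theta R_{k_2}$ with $\theta\in[0,1]$, and set $\bar y=(1-\theta)y_{k_1}+\theta y_{k_2}$. Then $\|\bar y-x\|\le\bar R$. By convexity, $f\le\alpha$ on $\ball(\bar y;\bar R/(4\tau))$. The radius of this ball is the number $\eta$ of the $j$th probe. So that probe succeeds by Fact~\ref{f:perc}, which is a contradiction.
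\end{proof}

\begin{theorem}[upper bound]\label{t:upper}
In every real Hilbert space, for $L\ge1$ and $0<\varepsilon\le1/2$,
\[
N(L,\varepsilon)=O\Big(L^{2/3}\ln(1/\varepsilon)+\big(L\ln(1/\varepsilon)\big)^{6/7}\Big).
\]
\end{theorem}
\begin{proof}
Set $T=L\log_2(4/\varepsilon)$ and $\mu=\min\{T^{1/7},(10^{-4}L)^{1/3}\}$. Since $L\ln(1/\varepsilon)\le T\le5L\ln(1/\varepsilon)$, it suffices to prove that $N(L,\varepsilon)=O(T/\mu)$. If $\mu<4$, this follows from Corollary~\ref{c:dec}. Otherwise $m=\lfloor\mu\rfloor$ satisfies \eqref{e:m}. Let $J\ge1$ be the least integer with $m4^J\ge T$.

Start at $x=x_0$. A \emph{round} performs the probes $0,\ldots,J-1$ at $x$ in this order. At the first success it replaces $x$ by the point found, and the round ends. Repeat rounds until $f(x)\le\varepsilon f(x_0)$, or until all probes of a round fail.

A round that ends with the $j$th probe makes fewer than $22\cdot4^j$ oracle calls. The numbers $m4^j$ belonging to all rounds but the last add up to less than $T$, since otherwise the goal would have been reached earlier. The last round also has $m4^j<T$. So the rounds cost at most $44T/m$ calls.

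Suppose that the last round fails. Because $m2^J\le2\sqrt{mT}$, Lemma~\ref{l:probe} provides $u$ with $f(u)\le\varepsilon f(x)/4$ and $\|u-x\|\le\exp(16\sqrt{mT})\|Dx\|$. Now run successive epochs from $x$. By Proposition~\ref{p:epochs}, they reach a value at most $\varepsilon f(x)\le\varepsilon f(x_0)$ within $O(T/m+m^2\sqrt{mT})$ calls. This is $O(T/m)$ because $m^7\le T$.
\end{proof}

\section{Lower bounds}\label{s:lower}

In this section,
\begin{equation}
\boxed{\ \text{$X$ is infinite-dimensional,}\qquad L\ge30,\qquad\kappa=L-2,\qquad\lambda=2\kappa.\ }
\end{equation}
A real variable $t$ and a positive variable $\sigma$ are always related by $\sigma=\ee^{-t/\lambda}$.

Our hard functions are built from an orthant whose $i$th wall is at position $a_i(t)$ at time $t$, enlarged by a ball of radius $\rho(t)$. Let $(e_i)_{i\in I}$ be an orthonormal family in $X$. Let $\rho\colon\RR\to\left]0,+\infty\right[$ and $a\colon\RR\to\ell^2(I)$ be continuous, with right derivatives $\rho'$ and $a'$. Let $\Lambda\colon\ell^2(I)\to\RR$ be nonexpansive, with $\Lambda(w)^+=\|w^+\|$ for every $w$. Set
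\begin{gather*}
w(x,t)=\big(a_i(t)-\scal{x}{e_i}\big)_{i\in I},\qquad h(x,t)=\rho(t)-\Lambda\big(w(x,t)\big),\\
W(x)=\sup_{t\in\RR}\ee^th(x,t),\qquad\psi=W^{-1/\kappa},
\end{gather*}
where $\psi(x)=0$ if $W(x)=+\infty$.

\begin{lemma}\label{l:env}
Suppose the following:
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{h:a} $|\rho'|+\|a'\|\le\rho/2$.
\item\label{h:b} $h$ is concave as a function of $(x,\sigma)$.
\item\label{h:c} For every $x$, the supremum $W(x)$ is positive, and it is attained if it is finite.
\end{enumerate}
Then $\psi-c\in\FF_L$ for every $c\ge0$ such that $\psi\le c$ somewhere. If $W(x)$ is finite, then
\begin{equation}\label{e:W}
W(x)=\max_{t\in\RR}\ee^t\big(\rho(t)-\|w(x,t)^+\|\big).
\end{equation}
\end{lemma}
\begin{proof}
We have $\psi(x)=\inf\sigma^2/h^{1/\kappa}$, where the infimum is over those $\sigma$ for which $h>0$. The function $(\sigma,\xi)\mapsto\sigma^2/\xi$ is convex, and it decreases in $\xi>0$. The function $h^{1/\kappa}$ is concave where $h>0$. Hence $\psi$ is convex. It is finite and locally bounded above by \ref{h:c}, and therefore continuous.

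Suppose that $W(x)$ is finite and attained at $t$. For $\xi>0$, we have $\ee^\xi h(x,t+\xi)\le h(x,t)$, so
\[
(1-\ee^{-\xi})h(x,t)\le h(x,t)-h(x,t+\xi)\le|\rho(t+\xi)-\rho(t)|+\|a(t+\xi)-a(t)\|.
\]
Divide by $\xi$ and let $\xi\downarrow0$. By \ref{h:a}, the number $g=h(x,t)$ satisfies $0<g\le\rho(t)/2$. Hence $\Lambda(w(x,t))$ is positive and equals $\|w(x,t)^+\|$. Since $\Lambda(w)\le\|w^+\|$ always, \eqref{e:W} follows.

Set $p=x+\sum_iw_i(x,t)^+e_i$. Then $\|x-p\|=\rho(t)-g\ge g$. Since $w(p,t)\le0$, we have $\|w(z,t)^+\|\le\|z-p\|$ for every $z$. Thus, for $z$ near $x$,
\[
\psi(z)\le\chi(z):=\ee^{-t/\kappa}\big(\rho(t)-\|z-p\|\big)^{-1/\kappa},
\]
with equality at $z=x$. The function $\chi$ is smooth near $x$, and $\|\nabla\chi(x)\|=\psi(x)/(\kappa g)$. Its Hessian at $x$ has the radial and tangential eigenvalues
\[
(\kappa+1)\frac{\|\nabla\chi(x)\|^2}{\psi(x)}\qquad\text{and}\qquad\frac{\|\nabla\chi(x)\|}{\|x-p\|}\le\kappa\frac{\|\nabla\chi(x)\|^2}{\psi(x)}.
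\]
The convex function $\psi$ is squeezed between an affine minorant exact at $x$ and $\chi$. So it is Fr\'echet differentiable at $x$, with $\nabla\psi(x)=\nabla\chi(x)$, and it satisfies \eqref{e:curv} at $x$ with $K=\kappa+1$. If $\psi(x)>c$, then replacing $\psi$ by $\psi-c$ does not decrease the right side of \eqref{e:curv}. Now apply Proposition~\ref{p:curv}\ref{p:curv1}.
\end{proof}

The walls will be set in motion one after another. Given $\vartheta\ge25$, set
\begin{equation}\label{e:ramp}
\delta=4\vartheta^{1/3},\qquad t_i=i\delta,\qquad\phi_i(t)=\frac{\big(\ee^{\delta/\lambda}-\ee^{(t_i-t)/\lambda}\big)^+}{\ee^{\delta/\lambda}-1}\quad(i\ge1).
\end{equation}
The function $\phi_i$ is bounded and nondecreasing. It vanishes for $t\le t_{i-1}$, equals $1$ at $t_i$, and is convex as a function of $\sigma$.

\begin{lemma}\label{l:speed}
Suppose that $\rho(t)=\exp(t/\vartheta-t/\lambda)$ for $t\ge0$. Then, for every $t\in\RR$,
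\[
\Big(\sum_{i\ge1}\rho(t_i)^2\phi_i'(t)^2\Big)^{1/2}\le\frac{\rho(t)}4.
\]
\end{lemma}
\begin{proof}
Only indices with $t_{i-1}\le t$ contribute. For them, $t\ge0$, $t_i-t\le\delta$, and
\[
0\le\rho(t_i)\phi_i'(t)\le\delta^{-1}\rho(t_i)\ee^{(t_i-t)/\lambda}=\delta^{-1}\rho(t)\ee^{(t_i-t)/\vartheta}.
\]
Set $\xi=2\delta/\vartheta=8\vartheta^{-2/3}\le1$. The sum of $\ee^{2(t_i-t)/\vartheta}$ over these indices is at most
\[
\frac{\ee^\xi}{1-\ee^{-\xi}}\le\ee\Big(1+\frac1\xi\Big)\le\frac{3\vartheta}{\delta}.
\]
It remains to note that $3\vartheta/\delta^3=3/64<1/16$.
\end{proof}

A shrinking radius produces one function that is hard at all times.

\begin{theorem}[lower bound on the linear rate]\label{t:low1}
For every deterministic method and every $x_0\in X$, there exists $f\in\FF_L$ with $f(x_0)>0$ such that
\[
(\forall n\in\NN)\qquad f(x_n)\ge\exp\big(-14n/L^{2/3}\big)f(x_0).
\]
\end{theorem}
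\begin{proof}
Take $\vartheta=2\lambda$ in \eqref{e:ramp}, and set
\[
\rho(t)=\ee^{-t/(2\lambda)}=\sqrt\sigma,\qquad a_i=\rho(t_i)\phi_i,\qquad\Lambda(w)=\|w^+\|.
\]
Let $I$ be $\{1,\ldots,k\}$ or $\{1,2,\ldots\}$. On each bounded interval, only finitely many $a_i$ are nonzero. Condition~\ref{h:a} follows from Lemma~\ref{l:speed}. Condition~\ref{h:b} holds because $\rho$ is concave in $\sigma$ and each $a_i$ is convex in $\sigma$.

To verify \ref{h:c}, note that $\ee^th(x,t)$ is positive for very negative $t$ and tends to $0$ as $t\to-\infty$. The limits $a_i(+\infty)$ are square summable. If $\scal{x}{e_i}\ge a_i(+\infty)$ for all $i\in I$, then $W(x)=+\infty$. Otherwise $h(x,t)<0$ for all large $t$, and the supremum is attained. Thus $\psi$ vanishes somewhere, and $\psi\in\FF_L$ by Lemma~\ref{l:env}. We write $f_k$ for $\psi$ when $I=\{1,\ldots,k\}$, and $f$ when $I=\{1,2,\ldots\}$. Clearly $f_k\le f$.

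We now choose the vectors $e_k$. Given $x_0,\ldots,x_{k-1}$, let $e_k$ be a unit vector orthogonal to these points and to $e_1,\ldots,e_{k-1}$. Answer the call at $x_{k-1}$ according to $f_k$. This determines $x_k$.

The point $x=x_{k-1}$ is orthogonal to $e_i$ for all $i\ge k$. If $t\ge t_k$, then $w_k(x,t)\ge\rho(t_k)\ge\rho(t)$, so $h(x,t)\le0$ for both $f_k$ and $f$. If $t\le t_k$, then $w_i(x,t)=0$ for all $i>k$. Therefore
\[
f(x_{k-1})=f_k(x_{k-1})\ge\big(\ee^{t_k}\rho(t_k)\big)^{-1/\kappa}\ge\ee^{-k\delta/\kappa}.
\]
Both functions are differentiable at $x_{k-1}$ and $f_k\le f$, so their gradients agree there as well. Hence $(x_n)_{n\in\NN}$ is the sequence that the method generates for $f$. Taking $t=0$ shows that $f(x_0)\le1$. Finally, $\delta/\kappa=4^{4/3}\kappa^{-2/3}\le7L^{-2/3}$, and $n+1\le2n$ for $n\ge1$.
\end{proof}

An exponentially growing radius produces the exponent $6/7$. To preserve convexity, every wall must then advance at least as fast as the radius grows.

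\begin{theorem}[lower bound for a given budget]\label{t:low2}
Let $N\ge1$ and $x_0\in X$. For every randomized method, there exists $f\in\FF_L$ with $f(x_0)>0$ such that, with probability at least $9/10$,
\begin{equation}\label{e:low2}
\min_{n\le N}f(x_n)>\exp\Big(-150\min\Big\{\frac{N}{L^{2/3}},\frac{N^{7/6}}{L}\Big\}\Big)f(x_0).
\end{equation}
\end{theorem}
\begin{proof}
\emph{The functions.} Set $M=N+1$ and $\tau=50\sqrt M$, and define $\vartheta$ by $1/\vartheta=1/\tau+1/\lambda$. Then $25\le\vartheta\le\min\{\tau,\lambda\}$. With the notation \eqref{e:ramp}, set
\[
\rho(t)=\max\{1,\ee^{t/\tau}\},\qquad b_i(t)=\rho(t_i)\big(\phi_i(t)-1\big)+\frac{t-t_i+\delta/2}{\tau},\qquad a_i=\rho+b_i.
\]
For $I=\{1,\ldots,k\}$ with $k\le M$, let $\Sigma$ be the set of unit vectors of $\RR^k$ with nonnegative entries. Set $\Lambda(w)=\max_{\nu\in\Sigma}\scal{\nu}{w}$. Then $\Lambda$ is nonexpansive and $\Lambda(w)^+=\|w^+\|$.

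We check the hypotheses of Lemma~\ref{l:env}. Since $0\le\rho'\le\rho/\tau$ and $\rho\ge1$, Lemma~\ref{l:speed} gives
\[
|\rho'|+\|a'\|\le\Big(\frac{1+2\sqrt M}{\tau}+\frac14\Big)\rho\le\frac\rho2,
\]
which is \ref{h:a}. Next,
\[
h(x,t)=\min_{\nu\in\Sigma}\Big(\sum_i\nu_i\big(\scal{x}{e_i}-b_i(t)\big)-\Big(\sum_i\nu_i-1\Big)\rho(t)\Big).
\]
Here $\sum_i\nu_i\ge1$, and $\rho$ and the $b_i$ are convex in $\sigma$. This proves \ref{h:b}. As $t\to+\infty$, we have $h(x,t)\le\scal{x}{e_1}-b_1(t)\to-\infty$. For very negative $t$, we have $w(x,t)\le0$ and hence $h(x,t)\ge1$, while $h(x,t)$ grows at most linearly in $|t|$. So $W(x)$ is positive, finite and attained, which is \ref{h:c}.

Denote the resulting functions by $W_k$ and $\psi_k$. At the point $\sum_ia_i(t)e_i$ we have $W_k\ge\ee^t$, so $\inf\psi_k=0$. Set $\gamma=\exp(-2M\delta/\kappa)$. By Lemma~\ref{l:env},
\[
f_k:=\psi_k-(\gamma-\gamma^2)\in\FF_L.
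\]

\emph{Hidden walls.} With $\zeta=\delta/(2\tau)$, the definitions give
\begin{equation}\label{e:hide}
a_i(t)\le-\zeta\ \text{ if $t\le t_{i-1}$,}\qquad a_i(t)\ge\rho(t)+\zeta\ \text{ if $t\ge t_i$.}
\end{equation}
Consider the open set $U_k=\menge{x\in X}{|\scal{x}{e_i}|<\zeta\text{ for }k\le i\le M}$, and let $x\in U_k$. If $t\ge t_k$, then $w_k(x,t)>\rho(t)$. If $t\le t_k$, then $w_i(x,t)<0$ for $i>k$. Hence \eqref{e:W} gives
\[
W_M(x)=W_k(x)\le\ee^{t_k}\rho(t_k)\le\ee^{2M\delta}.
\]
In other words,
\begin{equation}\label{e:agree}
f_M=f_k\ge\gamma^2\qquad\text{on }U_k.
\end{equation}
If $x\in U_1$, then $w(x,0)\le0$ by \eqref{e:hide}. So $W_M(x)\ge1$ and $f_M(x)<1$.

\emph{Choice of the vectors.} Fix an orthonormal sequence in $X$. Suppose that $e_1,\ldots,e_{k-1}$ and the random points $x_0,\ldots,x_{k-1}$ have been defined. An orthonormal sequence converges weakly to $0$. By dominated convergence, it therefore has a member $e_k$, not used before, such that
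\[
\operatorname{Prob}\Big(\max_{j<k}|\scal{x_j}{e_k}|\ge\zeta\Big)\le\frac1{10M}.
\]
Answer the call at $x_{k-1}$ according to $f_k$. This defines $x_k$. The vectors $e_1,\ldots,e_M$ do not depend on the seed. Set $f=f_M$.

With probability at least $9/10$, we have $x_{k-1}\in U_k$ for all $k\le M$. In particular, the nonrandom point $x_0$ lies in $U_1$, so $0<f(x_0)<1$. On this event, \eqref{e:agree} shows that $x_0,\ldots,x_N$ are the points that the method generates for $f$, and that
\[
\min_{n\le N}f(x_n)\ge\gamma^2>\gamma^2f(x_0).
\]
Since $M\le2N$ and $\kappa\ge\frac{14}{15}L$, we conclude with
\[
\ln\frac1{\gamma^2}=\frac{16M\vartheta^{1/3}}{\kappa}\le150\,\frac NL\min\big\{\sqrt N,L\big\}^{1/3}.\qedhere
\]
\end{proof}

\section{The complexity of $\FF_L$}\label{s:main}

\begin{theorem}\label{t:main}
There are absolute constants $c_1>0$ and $c_2>0$ with the following property. Suppose that $X$ is infinite-dimensional, that $L\ge30$ and that $0<\varepsilon\le1/2$. Set
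\[
Q=L^{2/3}\ln(1/\varepsilon)+\big(L\ln(1/\varepsilon)\big)^{6/7}.
\]
Then
\[
c_1Q\le N(L,\varepsilon)\le c_2Q.
\]
Moreover, if a randomized method achieves \eqref{e:goal} with probability greater than $1/10$ for all $f\in\FF_L$ and all $x_0\notin C$, then $N\ge c_1Q$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{t:upper}. Suppose that a method achieves \eqref{e:goal} with probability greater than $1/10$. Then $N\ge1$, and for the function of Theorem~\ref{t:low2} the events \eqref{e:goal} and \eqref{e:low2} intersect. Hence $\ln(1/\varepsilon)<150N/L^{2/3}$ and $\ln(1/\varepsilon)<150N^{7/6}/L$. This gives $N\ge Q/300$.
\end{proof}

\begin{remark}[two regimes]
The second term of $Q$ is the larger one exactly when $\ln(1/\varepsilon)<L^{4/3}$. Thus halving $f$ once costs order $L^{6/7}$ calls in the worst case. Over a long run, the average cost of a halving falls to order $L^{2/3}$. By Theorems~\ref{t:rate} and~\ref{t:low1}, the latter order is also optimal for deterministic methods when the function is fixed before the accuracy.
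\end{remark}

\begin{remark}[unknown $L$]
The bound of Theorem~\ref{t:upper} can be achieved without knowing $L$. Run the method with the guesses $1,2,4,\ldots$, and abandon a run when it exceeds its budget or meets an undefined step. Success is recognized from the values of $f$, and the budgets grow geometrically.
\end{remark}

\begin{remark}[scope]
Our estimates concern the values of $f$; we make no claim about the speed of convergence of the iterates. The constants have not been optimized. Smaller classes, such as that of Example~\ref{ex:qg}, admit faster methods. For deterministic methods, Theorem~\ref{t:low2} holds as soon as $\dim X\ge2N+2$, because $e_k$ can be chosen orthogonal to $x_0,\ldots,x_{k-1},e_1,\ldots,e_{k-1}$. We have not determined the complexity in smaller dimensions.
\end{remark}

\end{document}
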